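\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\npp}{\textsc{Npp}}
\newcommand{\bss}{{\boldsymbol{\sigma}}}
\newcommand{\bse}{{\boldsymbol{\eta}}}
\newcommand{\R}{\mathbb R}
\newcommand{\PR}{\mathbb P}
\newcommand{\EX}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\rhat}{\hat\rho}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A two-moment proof of the local REM theorem]
{A two-moment proof of the local REM theorem for number partitioning
at constant energy scales}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the random number partitioning problem, $n$ i.i.d.\ weights are
split into two groups, and the energy of a partition is the normalized
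absolute difference of the two sums. Suppose that the weights have a
finite second moment and a density in $L^{1+\epsilon}$. Borgs, Chayes,
Mertens and Nair proved that the rescaled energies above any fixed level
$\alpha\geq0$ converge to a Poisson process, and that the rescaled
overlaps of the corresponding partitions are asymptotically normal.
Their proof computes factorial moments of all orders. We give a short
proof of the same theorem, under the same assumptions, from the first
two moments alone. The idea is to add exponentially small Gaussian noise
to a bounded number of the weights. This hardly changes their law, but
it moves nearby energy levels almost independently of each other.
\end{abstract}

\maketitle

\section{Introduction}

The costs of different solutions to a random optimization problem are
usually strongly correlated. In a sufficiently narrow window, however,
they often look like the independent energies of Derrida's random energy
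model (REM) \cite{Der}. The basic example of this phenomenon is the
number partitioning problem (\npp), and the purpose of this paper is to
give a simple proof for that example.

An instance of the \npp\ is a list of weights $X=(X_1,\dots,X_n)$. A
partition of the weights into two groups is a pair $\{\bss,-\bss\}$ of
\emph{spin configurations} in $\Sigma_n=\{-1,+1\}^n$. Its \emph{energy}
is
\begin{equation}
E(\bss)=|H(\bss)|,\qquad\text{where}\qquad
H(\bss)=\frac1{\sqrt n}\sum_{s=1}^n\sigma_sX_s,
\end{equation}
and the \emph{overlap} of two configurations is $\bss\cdot\bss'/n$.

For random weights, Mertens \cite{Mer} predicted the law of the lowest
energies by treating them as independent, and Borgs, Chayes and Pittel
\cite{BCP} confirmed the prediction. Bauke, Franz and Mertens \cite{BFM}
went on to conjecture that the spectrum is asymptotically Poisson above
every fixed energy, and that neighboring levels come from uncorrelated
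configurations. This \emph{local REM conjecture} was proved by Borgs,
Chayes, Mertens and Nair \cite{BCMN1}, who treated growing energies in
\cite{BCMN2}. Bovier and Kurkova \cite{BK} gave an abstract criterion
that covers many spin glasses as well.

All of these proofs estimate, for every $k$, the probability that $k$
given configurations have their energies in a window of width of order
$2^{-n}$. This calls for a $k$-dimensional local limit theorem and for a
classification of the $k$-tuples by their rank. In \cite{BCMN1}, a
second notion of rank is needed to handle unbounded densities, and a
further moment computation is needed for the overlaps.

We need none of these steps. We estimate such probabilities only for
$k=1$ and $k=2$, where the classical one-dimensional local limit theorem
is enough. The Poisson law comes instead from a perturbation. The levels
are so closely spaced that a statistically undetectable change in a few
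weights moves each level across many spacings. If the change is
Gaussian, then so are the displacements, and hence their \emph{joint}
independence can be checked on \emph{pairs}. The levels that land in a
given window are then a sparse random sample of those that started
nearby, which explains both the Poisson law and the law of the overlaps.

The use of a small Gaussian perturbation to identify a Poisson limit
comes from the work of Biskup and Louidor \cite{BL} on the Gaussian free
field. The application closest to ours is that of Yakir and Zeitouni
\cite{YZ} to random trigonometric polynomials. These arguments use a
Gaussian component of the disorder, and they conclude with a theorem of
Liggett \cite{Lig} on invariant point processes. We modify them in two
ways. We perturb only a bounded number of weights, so that no Gaussian
component is required. We also take the displacements to be much larger
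than the spacing, in the spirit of Dobrushin's theorem on independently
displaced particles \cite{Dob,Sto}, so that an elementary coupling
replaces Liggett's theorem and keeps track of the configurations. The
resulting proof is close in spirit to the heuristic of Bauke and Mertens
\cite{BM}, who attribute the local REM property to the least significant
bits of the weights.

\section{Statement of Results}

Let $X_1,\dots,X_n$ be i.i.d.\ with a density $\rho$ on $\R$ such that
\begin{equation}
\label{dist}
\tau^2=\int x^2\rho(x)\,dx<\infty
\qquad\text{and}\qquad
\int\rho(x)^{1+\epsilon}\,dx<\infty
\end{equation}
for some $\epsilon>0$. The $N=2^{n-1}$ partitions almost surely have
distinct energies $E_1<\dots<E_N$. As in \cite{BCMN2}, we let
$\bss^{(k)}$ be one of the two configurations with energy $E_k$, chosen
by an independent fair coin. Given $\alpha\ge0$, let $r_n$ be the number
of energies smaller than $\alpha$, and define the rescaled overlaps
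\begin{equation}
Q_{ij}=\frac1{\sqrt n}\,\bss^{(r_n+i)}\cdot\bss^{(r_n+j)}.
\end{equation}
Quantities involving an index larger than $N$ may be defined
arbitrarily; the proof shows that they occur with vanishing probability.

\begin{theorem}[Borgs, Chayes, Mertens and Nair \cite{BCMN1}]
\label{main}
Assume \eqref{dist}, and fix $\alpha\geq0$ and integers $l\geq1$ and
$j>i>0$. Let $\Gamma_k=w_1+\dots+w_k$, where $w_1,w_2,\dots$ are
independent exponential random variables with mean one. As $n\to\infty$,
\begin{equation}
\label{poisson}
\sqrt{\frac2{\pi\tau^2}}\,2^{n-1}e^{-\alpha^2/(2\tau^2)}
\bigl(E_{r_n+1}-\alpha,\dots,E_{r_n+l}-\alpha\bigr)
\end{equation}
converges in distribution to $(\Gamma_1,\dots,\Gamma_l)$, and $Q_{ij}$
converges in distribution to a standard normal.
\end{theorem}

\begin{remark}
The condition $\alpha\ge0$, which is also the setting of the proof in
\cite{BCMN1}, is necessary because energies are nonnegative. The
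conjecture of \cite{BFM} is the case of weights uniform on $[0,1]$.
\end{remark}

\section{Proof of Theorem~\ref{main}}

\subsection{Outline of the Proof}

We begin with the same two reductions as \cite{BCMN1}. Dividing the
weights and $\alpha$ by $\tau$, we may take $\tau=1$. Multiplying the
weights by independent fair signs only relabels the configurations,
leaving energies and overlaps unchanged, and it preserves \eqref{dist}.
We therefore assume throughout this section that $\rho$ is even and has
variance one.

Let $\varphi$ be the standard normal density, and set
\begin{equation}
\xi_n=\frac{2^{-n}}{\varphi(\alpha)},\qquad
x_\bss=\frac{H(\bss)-\alpha}{\xi_n}\quad(\bss\in\Sigma_n).
\end{equation}
Let $t_1<t_2<\cdots$ be the positive numbers among the levels $x_\bss$,
and let $\bss^1,\bss^2,\dots$ be the corresponding configurations.
Almost surely, each partition of energy at least $\alpha$ contains
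exactly one configuration with $x_\bss>0$. Thus the vector
\eqref{poisson} equals $(t_1,\dots,t_l)$, and $Q_{ij}$ equals
$n^{-1/2}\bss^i\cdot\bss^j$ times an independent sign.

We write $\dtv(Y,Y')$ for the total variation distance between the laws
of $Y$ and $Y'$, that is, the minimum of $\PR(Y\neq Y')$ over all
couplings. Recall that it does not increase when the same function is
applied to $Y$ and $Y'$, and that it is at most the expected distance
between their conditional laws given $X$. We will prove the following.

\begin{theorem}
\label{tv}
Let $\rho$ be even and satisfy \eqref{dist} with $\tau=1$. Fix
$\alpha\ge0$ and $1\le i<j\le l$. Let $U$ and $U'$ be uniform on
$\Sigma_n$, independent of each other and of the $\Gamma_k$. Then
\begin{equation}
\label{tv-eq}
\lim_{n\to\infty}
\dtv\bigl((t_1,\dots,t_l,\bss^i,\bss^j),\,
(\Gamma_1,\dots,\Gamma_l,U,U')\bigr)=0.
\end{equation}
\end{theorem}

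Theorem~\ref{main} follows by the central limit theorem, since we are
free to increase $l$ and since $U\cdot U'$ is a sum of $n$ independent
fair signs.

To prove Theorem~\ref{tv}, we recall three standard estimates in
Section~\ref{sec:tools} and compute two moments in
Section~\ref{sec:moments}. The perturbation argument is in
Section~\ref{sec:perturb}, and in Section~\ref{sec:end} we read off the
energies and the overlaps.

\subsection{Standard Estimates}
\label{sec:tools}

The facts in this subsection are well known, and we include their proofs
for completeness. Let $S_d=X_1+\dots+X_d$, let $f_d$ be the density of
$S_d/\sqrt d$, and fix an integer $n_0\geq1+1/\epsilon$. The letter $C$
denotes constants that depend only on $\rho$, $n_0$ and $\alpha$. Part
(b) of the first lemma is Gnedenko's local limit theorem
\cite[Section XV.5]{Fel}.

\begin{lemma}
\label{llt}
\textup{(a)} For every interval $I$, we have
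$\PR(S_d\in I)\le C|I|^{1/n_0}$ if $d\geq1$, and
$\PR(S_d\in I)\leq C|I|$ if $d\geq n_0$.

\textup{(b)} As $d\to\infty$, $f_d\to\varphi$ uniformly on $\R$.
\end{lemma}

\begin{proof}
Let $p=n_0/(n_0-1)$. Then $1<p\le1+\epsilon$, so $\rho\in L^p$.
H\"older's inequality gives the first bound in (a) for $d=1$, and
Young's inequality $\|\rho^{*n_0}\|_\infty\le\|\rho\|_p^{n_0}$ gives the
second for $d=n_0$. Adding independent summands preserves both bounds.

Let $\rhat(u)=\EX e^{iuX_1}$. Since $\rho^{*n_0}\in L^2$, the function
$|\rhat|^{2n_0}$ is integrable. Choose $\delta>0$ with
$|\rhat(u)|\le e^{-u^2/4}$ for $|u|\le\delta$, and note that
$\kappa=\sup_{|u|>\delta}|\rhat(u)|<1$. The functions
$\rhat(u/\sqrt d)^d$ converge pointwise to $e^{-u^2/2}$, are dominated
by $e^{-u^2/4}$ on $|u|\le\delta\sqrt d$, and have $L^1$ norm
$O(\sqrt d\,\kappa^{d-2n_0})$ on the rest of the line. Hence they
converge in $L^1$, and Fourier inversion gives (b).
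\end{proof}

\begin{lemma}
\label{gauss}
Let $G$ be a centered Gaussian vector whose covariance matrix $R$ has
unit diagonal, and let $\tilde G$ be a standard Gaussian vector of the
same dimension. Then $\dtv(G,\tilde G)\le2D$, where
$D^2=\sum_{a\neq b}R_{ab}^2$.
\end{lemma}

\begin{proof}
We may assume that $D\le1/2$. Write the eigenvalues of $R$ as $1+u_a$,
so that $\sum_a u_a^2=D^2$ and $|u_a|\le1/2$. The relative entropy of
$G$ with respect to $\tilde G$ is
$\frac12\sum_a(u_a-\log(1+u_a))\le D^2/2$, and Pinsker's inequality
gives $\dtv(G,\tilde G)\le D/2$.
\end{proof}

The last estimate is the point process form of Le Cam's inequality
\cite{LC}. Here $\|\lambda\|$ denotes the total mass of $|\lambda|$.

\begin{lemma}
\label{lecam}
Let $\Pi$ be the superposition of finitely many independent point
processes, each of which has at most one point and is nonempty with
probability at most $p$. Let $\lambda$ be the intensity measure of
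$\Pi$, and let $\Pi^*$ be a Poisson process with finite intensity
measure $\nu$. Then $\dtv(\Pi,\Pi^*)\le p\|\lambda\|+\|\lambda-\nu\|$.
\end{lemma}

\begin{proof}
The $a$th process has a Bernoulli number of points, with mean $p_a\le p$
say. This number can be coupled to a Poisson number of the same mean so
that the two differ with probability $p_a(1-e^{-p_a})\le p_a^2$. Using
the same i.i.d.\ locations for both, we couple $\Pi$ to a Poisson
process of intensity $\lambda$, with failure probability at most
$\sum_ap_a^2\le p\|\lambda\|$. This process and $\Pi^*$ can both be
obtained from one Poisson process of intensity $\min(\lambda,\nu)$ by
adding points, whose expected total number is $\|\lambda-\nu\|$.
\end{proof}

\subsection{First and Second Moments}
\label{sec:moments}

Sums over pairs of configurations always run over ordered pairs.

\begin{lemma}
\label{moments}
For large $n$, each $x_\bss$ has a density bounded by $C2^{-n}$.
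Moreover, if $h$ is a fixed bounded measurable function with compact
support, then $\sum_\bss\EX h(x_\bss)\to\int h$ as $n\to\infty$, and
\begin{equation}
\label{pair}
\sum_{\bss,\bss':\,\bss'\neq\pm\bss}
\Bigl|\EX[h(x_\bss)h(x_{\bss'})]-4^{-n}\Bigl(\int h\Bigr)^2\Bigr|\to0.
\end{equation}
\end{lemma}

\begin{proof}
Since $\rho$ is even, $x_\bss$ has density
$2^{-n}f_n(\alpha+\xi_nx)/\varphi(\alpha)$. The first two claims
therefore follow from Lemma~\ref{llt}(b).

Let $h$ vanish outside $[-K,K]$, and let $\bss$ and $\bss'$ differ in
$d$ places, where $0<d<n$. The variables
\[
A=\frac{H(\bss)+H(\bss')}2,\qquad B=\frac{H(\bss)-H(\bss')}2
\]
involve disjoint sets of weights. They are thus independent, with the
laws of $S_{n-d}/\sqrt n$ and $S_d/\sqrt n$. Setting $a=\sqrt{1-d/n}$
and $b=\sqrt{d/n}$, we find that the density of $(x_\bss,x_{\bss'})$ at
$(x,y)$ is
\[
\frac{\xi_n^2}{2ab}\,
f_{n-d}\Bigl(\frac{2\alpha+\xi_n(x+y)}{2a}\Bigr)\,
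f_d\Bigl(\frac{\xi_n(x-y)}{2b}\Bigr).
\]
By Lemma~\ref{llt}(b) and the identity
$\varphi(\sqrt2\alpha)\varphi(0)=\varphi(\alpha)^2$, this equals
$4^{-n}(1+o(1))$, uniformly for $|d-n/2|\le n^{2/3}$ and
$|x|,|y|\le K$. Such pairs thus contribute $o(1)$ to \eqref{pair}.

By Hoeffding's inequality, there are at most $2\cdot4^ne^{-2n^{1/3}}$
other pairs. It is therefore enough to show that the sum of
$\PR(|x_\bss|\le K,\,|x_{\bss'}|\le K)$ over these pairs tends to zero.
The event in question confines each of $\sqrt nA$ and $\sqrt nB$ to a
deterministic interval of length $2K\xi_n\sqrt n=O(\sqrt n\,2^{-n})$, so
we can apply Lemma~\ref{llt}(a). If $\min(d,n-d)\geq n_0$, the
probability is $O(n4^{-n})$. For each of the remaining $O(n^{n_0}2^n)$
pairs, it is $O((\sqrt n\,2^{-n})^{1+1/n_0})$. In both cases the total
tends to zero.
\end{proof}

\subsection{Perturbing the Weights}
\label{sec:perturb}

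Fix $T>0$, and let $L$ be a large integer. We will add noise to $m=L^7$
of the weights, in such a way that each level $x_\bss$ moves by about
$L^2$. Only the configurations in
\[
\cN=\{\bss\in\Sigma_n:|x_\bss|\le L^3\}
\]
will then have an appreciable chance of landing in $(0,T]$. We call a
quantity $\varepsilon(n,L)$ \emph{negligible} if
$\lim_{L\to\infty}\limsup_{n\to\infty}|\varepsilon(n,L)|=0$. From now
on, constants in $O$-symbols may depend on $T$, but not on $L$, $n$ or
$X$.

Let $\gamma(x)=L^{-2}\varphi(x/L^2)$, and let
$h=\gamma\mathbf 1_{[-L^3,L^3]}$. Note that $\gamma\le1/(2L^2)$, and
that $\int h\to1$ as $L\to\infty$. We define a random number $W$ and a
random probability measure $\mu$ on $\Sigma_n$ by
\begin{equation}
W=\sum_\bss h(x_\bss),\qquad h(x_\bss)=W\mu(\bss),
\end{equation}
taking $\mu$ to be uniform if $W=0$. Given $X$, these will be the
approximate density of the perturbed levels in $(0,T]$ and the
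approximate law of their configurations.

\begin{lemma}
\label{weights}
Both $\EX(W-1)^2$ and
$\sum_{\bss,\bss'}|\EX[\mu(\bss)\mu(\bss')]-4^{-n}|$ are negligible.
\end{lemma}

\begin{proof}
By Lemma~\ref{moments}, $\EX W-1$ is negligible. So is
\[
\Delta=\sum_{\bss,\bss'}\bigl|\EX[h(x_\bss)h(x_{\bss'})]-4^{-n}\bigr|,
\]
by \eqref{pair} and because the terms with $\bss'=\pm\bss$ add up to at
most $L^{-2}\EX W+2^{1-n}$. Since $|\EX W^2-1|\le\Delta$, the first
claim follows. The sum in the second claim is at most
$\Delta+\EX|W^2-1|$, and $|W^2-1|\le(W-1)^2+2|W-1|$.
\end{proof}

Take the $\Gamma_k$ to be independent of $X$. Given $X$ and the
$\Gamma_k$, let $\bse^1,\bse^2,\dots$ be i.i.d.\ with law $\mu$. We
compare the following two point processes on $(0,T]\times\Sigma_n$:
\[
\Pi=\{(x_\bss,\bss):0<x_\bss\le T\},\qquad
\Pi^*=\{(\Gamma_k,\bse^k):\Gamma_k\le T\}.
\]
Given $X$, the process $\Pi^*$ is Poisson with intensity measure
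$dt\otimes\mu$.

\begin{lemma}
\label{key}
The distance $\dtv(\Pi,\Pi^*)$ is negligible.
\end{lemma}

\begin{proof}
We pass from $\Pi$ to $\Pi^*$ in four steps, each of which changes the
law by a negligible amount.

\smallskip
\emph{Step 1: Adding the noise.}
Let $n\ge m$, and let $g_1,\dots,g_m$ be independent standard normals,
independent of $X$. Put $\theta_n=L^2\xi_n\sqrt{n/m}$, and obtain $X'$
from $X$ by adding $\theta_ng_s$ to $X_s$ for each $s\le m$. For fixed
$L$ we have $\theta_n\to0$. Since translation is continuous in $L^1$,
bounded convergence gives
\[
\dtv(X,X')\le m\,\EX\int|\rho(u-\theta_ng_1)-\rho(u)|\,du\to0
\qquad(n\to\infty).
\]
Replacing $X$ by $X'$ turns the level $x_\bss$ into
\[
y_\bss=x_\bss+L^2G_\bss,\qquad\text{where}\qquad
G_\bss=\frac1{\sqrt m}\sum_{s=1}^m\sigma_sg_s.
\]
Hence $\dtv(\Pi,\Pi_1)$ is negligible, where
$\Pi_1=\{(y_\bss,\bss):0<y_\bss\le T\}$.

\smallskip
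\emph{Step 2: Discarding distant levels.}
Let $\Pi_2$ consist of the points of $\Pi_1$ with $\bss\in\cN$. If
$\bss\notin\cN$ and $0<y_\bss\le T$, then $|G_\bss|>L-T$. Given
$G_\bss$, the event $0<y_\bss\le T$ has probability at most $CT2^{-n}$,
by Lemma~\ref{moments}. Summing over $\bss$, we obtain
\[
\PR(\Pi_1\ne\Pi_2)\le CT\,\PR(|g_1|>L-T),
\]
which is negligible.

\smallskip
\emph{Step 3: Making the displacements independent.}
Let $(\tilde G_\bss)$ be a family of standard normals, independent of
$X$, which satisfies $\tilde G_{-\bss}=-\tilde G_\bss$ and is
independent across partitions. Put
$\tilde y_\bss=x_\bss+L^2\tilde G_\bss$ and
\[
\Pi_3=\{(\tilde y_\bss,\bss):\bss\in\cN,\ 0<\tilde y_\bss\le T\}.
\]
Condition on $X$, and pick one configuration in $\cN$ from each
partition that meets $\cN$. Since $G$ and $\tilde G$ are both odd in
$\bss$, the processes $\Pi_2$ and $\Pi_3$ are obtained by applying the
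same function to the values of $G$ and of $\tilde G$ at these
configurations. The covariance of $G_\bss$ and $G_{\bss'}$ is
$q_m(\bss,\bss')=m^{-1}\sum_{s\le m}\sigma_s\sigma'_s$, so
Lemma~\ref{gauss} gives
\[
\dtv(\Pi_2,\Pi_3)\le2\,\EX D,\qquad\text{where}\qquad
D^2=\sum_{\bss,\bss'\in\cN:\,\bss'\ne\pm\bss}q_m(\bss,\bss')^2.
\]
Now $q_m^2\le1$, and the average of $q_m^2$ over all $4^n$ pairs is
$1/m$. Applying \eqref{pair} to the indicator function of $[-L^3,L^3]$,
we get
\[
\limsup_{n\to\infty}\EX D^2\le\frac{(2L^3)^2}m=\frac4L.
\]
Thus $\dtv(\Pi_2,\Pi_3)$ is negligible.

\smallskip
\emph{Step 4: Poisson approximation.}
Condition on $X$ again. Different partitions contribute to $\Pi_3$
independently. Each contributes at most one point, because
$\tilde y_\bss+\tilde y_{-\bss}=-2\alpha/\xi_n\le0$, and it does so with
probability at most $2T\sup\gamma\le T/L^2$. For $|x|\le L^3$ and
$0<t\le T$, we have
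\[
\frac{\gamma(t-x)}{\gamma(x)}
=\exp\Bigl(\frac{2tx-t^2}{2L^4}\Bigr)=1+O(1/L).
\]
The intensity measure of $\Pi_3$ is therefore
\[
\lambda(dt,\bss)=\mathbf 1_{\cN}(\bss)\,\gamma(t-x_\bss)\,dt
=\bigl(1+O(1/L)\bigr)W\mu(\bss)\,dt.
\]
In particular, $\|\lambda\|=O(W)$ and
$\|\lambda-dt\otimes\mu\|\le T|W-1|+O(W/L)$. Applying Lemma~\ref{lecam}
and averaging over $X$, we conclude that
\[
\dtv(\Pi_3,\Pi^*)\le T\,\EX|W-1|+O(\EX W/L),
\]
which is negligible by Lemma~\ref{weights}.
\end{proof}

\subsection{Energies and Overlaps}
\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{tv}]
Couple $\Pi$ and $\Pi^*$ optimally. If $\Pi=\Pi^*$ and $\Gamma_l\le T$,
then there are at least $l$ positive levels, and
$(t_k,\bss^k)=(\Gamma_k,\bse^k)$ for all $k\le l$. The pair
$(\bse^i,\bse^j)$ is independent of the $\Gamma_k$ and takes the value
$(\bss,\bss')$ with probability $\EX[\mu(\bss)\mu(\bss')]$. The distance
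in \eqref{tv-eq}, which depends on neither $L$ nor $T$, is thus at most
\[
\dtv(\Pi,\Pi^*)
+\sum_{\bss,\bss'}\bigl|\EX[\mu(\bss)\mu(\bss')]-4^{-n}\bigr|
+\PR(\Gamma_l>T).
\]
The first two terms are negligible by Lemmas~\ref{key}
and~\ref{weights}. Letting $n\to\infty$, then $L\to\infty$, and finally
$T\to\infty$, we obtain Theorem~\ref{tv}, and with it
Theorem~\ref{main}.
\end{proof}

\section{Discussion and open problems}

\subsection{The Role of the Assumptions}

After the initial reductions, the assumptions \eqref{dist} enter only
through Lemma~\ref{moments}. Beyond that lemma, the perturbation
argument uses two features of the model: the weights are independent and
have a density, and $H$ is linear in them. It would be interesting to
know for which of the other disordered systems considered in \cite{BM}
the local REM property can be reduced in this way to an estimate for
pairs.

\subsection{Growing Energy Scales}

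We have treated only fixed $\alpha$. Under a further assumption on
$\rho$, it is shown in \cite{BCMN2} that the local REM property persists
for $\alpha=o(n^{1/4})$ and fails when $\alpha$ is a positive multiple
of $n^{1/4}$, the failure being visible in the second moment. In our
proof, the Poisson approximation of Step~4 is conditional on $X$, and
the second moment is what makes the rate $W$ deterministic. We leave
open whether the same method gives a mixed Poisson limit at the
threshold.

\end{document}
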